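# When Can Self-Normalized Tests Match Fully Modified OLS in Cointegrating Regressions?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-normalized tests in cointegrating regressions are valid whenever the errors satisfy an invariance principle, and this robustness is usually paid for with local power. We determine when the payment is necessary, in the model without deterministic terms and with the fully modified OLS (FM-OLS) Wald test as the benchmark. For one restriction and a level of at most $\mathbb P(\chi_1^2>1)\approx0.317$, it is necessary. Any test that has the correct level and at least the FM-OLS local power under Gaussian moving average errors rejects a true null with probability tending to one, along a subsequence, under some stationary Gaussian process satisfying the invariance principle. This holds even if the long-run covariance matrix is known. In all other cases, including two or more restrictions at any level, there is a self-normalized test that needs only the invariance principle and has strictly higher local asymptotic power than FM-OLS at every alternative. When all coefficients are tested and their number increases, such tests can have local power tending to one where that of FM-OLS tends to the nominal level.

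## 1 Introduction

Self-normalization trades power for robustness. In cointegrating regressions, Reichold and Jentsch (2022) divide the integrated modified OLS (IM-OLS) Wald form of Vogelsang and Wagner (2014) by a functional of the residuals. Their test is asymptotically valid under an invariance principle alone. For one regressor, they report a local power loss of up to about 0.06 relative to the traditional IM-OLS test. The latter is in turn no more powerful than the Wald test based on the FM-OLS estimator of Phillips and Hansen (1990). In this paper we ask how much of this power can be recovered without strengthening the assumption.

FM-OLS is the natural benchmark. It shares its limiting distribution with the efficient estimators of Phillips (1991) and Saikkonen (1991). Conditionally on the regressors, its limiting Wald test has the classical optimality properties of the chi-square test. Robust procedures are generally expected to fall somewhat short of such a benchmark, as they do for stationary data (Kiefer, Vogelsang and Bunzel, 2000; Shao, 2015). Tests that use a fixed number $K$ of linear transformations of the data, such as those of Hwang and Sun (2018), approach it as $K$ increases. Müller and Watson (2013) study optimal tests based on a fixed set of transformations.

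We show that the answer depends on the number $s$ of restrictions and the level $\alpha$. A test that is valid under the invariance principle alone can match the local power of FM-OLS at all alternatives if and only if
$$s\ge2\qquad\text{or}\qquad\alpha>\mathbb P(\chi^2_1>1).$$
If this condition fails, every valid test loses power somewhere, whatever estimator, normalizer or bootstrap it uses. If it holds, a self-normalized test is strictly more powerful than FM-OLS at every local alternative. The FM-OLS Wald test of a joint hypothesis is therefore asymptotically inadmissible.

Two lines of earlier work are closest to ours. The first concerns robustness under weak convergence. Müller (2007) shows that consistent long-run variance estimators are fragile. Müller (2011) shows that optimal tests of a limiting problem yield optimal robust tests when they are almost everywhere continuous. The FM-OLS limit contains a stochastic integral, which lacks this continuity, so that result does not decide our question. Our lower bound is in the spirit of these papers, but the long-run covariance matrix is known and the counterexample is a single stationary Gaussian process.

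The second line concerns the unconditional performance of conditional procedures (Cox, 1958; Brown, 1990). Marden and Perlman (1980) and Marden (1981, 1983) characterize admissible invariant tests in multivariate normal problems. They find likelihood ratio tests that are inadmissible, or admissible only below a certain level. Our dichotomy is of the same type. To our knowledge it is new for cointegrating regressions, as is the fact that the improvement can be achieved at all alternatives without consistent estimation of any long-run parameter.

Section 2 states the model. Section 3 describes the benchmark and a class of self-normalized tests. Section 4 contains the main results and Section 5 concludes. The proofs are in Appendices A and B.

We write $|\cdot|$ for the Euclidean norm, $\iota$ for the first unit vector of $\mathbb R^s$, and $\lambda_{\min}$ and $\lambda_{\max}$ for extreme eigenvalues. Matrix square roots are symmetric. Weak convergence and convergence in probability are denoted by $\overset{w}{\to}$ and $\overset{p}{\to}$. Integrals of stochastic processes are over $[0,1]$ unless stated otherwise.

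## 2 The Model and Assumptions

The data are generated by
$$y_t=x_t'\beta+u_t,\qquad x_t=x_{t-1}+v_t,\qquad t=1,\dots,T,\tag{2.1}$$
with $x_t\in\mathbb R^m$ and $x_0=0$. Our only condition on $w_t=[u_t,v_t']'$ is the one used in Theorem 1 of Reichold and Jentsch (2022).

**Assumption 1.** As $T\to\infty$, $T^{-1/2}\sum_{t=1}^{\lfloor rT\rfloor}w_t\overset{w}{\to}B(r)$ on $[0,1]$, where $B$ is a Brownian motion with positive definite covariance matrix $\Omega$.

Partition $\Omega$ conformably with $w_t$ and let $\Omega_{u\cdot v}=\Omega_{uu}-\Omega_{uv}\Omega_{vv}^{-1}\Omega_{vu}$. We test $\mathrm H_0:R\beta=r_0$ at level $\alpha\in(0,1)$, where $R\in\mathbb R^{s\times m}$ has rank $s$. Local alternatives are $\beta=\beta_0+c/T$ with $R\beta_0=r_0$. Their distance $\rho\ge0$ from the null is defined by
$$\rho^2=(Rc)'(R\Omega_{vv}^{-1}R')^{-1}(Rc)/\Omega_{u\cdot v}.\tag{2.2}$$

A *test* is any sequence $\varphi_T$ of $[0,1]$-valued functions of $(y_t,x_t)_{t\le T}$. This includes bootstrap tests. A test is *robust* if $\limsup_T\mathbb E\varphi_T\le\alpha$ for each $\beta$ in $\mathrm H_0$ and each fixed process satisfying Assumption 1. No uniformity over processes is required.

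## 3 Testing General Linear Hypotheses

### 3.1 The FM-OLS Benchmark Revisited

Let $W=[W_1,\dots,W_m]'$ be a standard Brownian motion and let $\xi\sim\mathcal N(0,I_s)$ be independent of it. Define
$$J=\Big([I_s,0]\big(\textstyle\int WW'\big)^{-1}[I_s,0]'\Big)^{-1},\qquad Z_\rho=\xi+\rho J^{1/2}\iota .$$
Let $z$ be the $(1-\alpha)$-quantile of $\chi^2_s$. Under the usual conditions for FM-OLS, which are stronger than Assumption 1, its Wald test has local asymptotic power
$$\pi_{\rm FM}(\rho)=\mathbb P(|Z_\rho|^2>z).\tag{3.1}$$
The conditional limiting covariance matrix of IM-OLS is at least that of FM-OLS (Vogelsang and Wagner, 2014, Proposition 2). Hence (3.1) also bounds the power of the traditional IM-OLS test.

We allow the critical value to depend on $J$ and on the direction of $Z_\rho$. A *critical value function* is a bounded measurable function $h(\theta,J)\ge0$, defined for unit vectors $\theta\in\mathbb R^s$ and positive definite $J$, such that $h(O\theta,OJO')=h(\theta,J)$ for all orthogonal $O$. Its power in the limiting problem is
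$$\pi_h(\rho)=\mathbb P\big(|Z_\rho|^2>h(Z_\rho/|Z_\rho|,J)\big).$$

### 3.2 The Self-Normalized Test Statistics

Fix an integer $K>2m$ and split the sample into blocks $I_k=\{t:(k-1)T/K<t\le kT/K\}$. Run the OLS regression of $\sum_{t\in I_k}y_t$ on $\sum_{t\in I_k}x_t$ and $\sum_{t\in I_k}v_t$, $k=1,\dots,K$. This is the IM-OLS regression differenced across blocks, and a block version of the regression of Hwang and Sun (2018).

Let $\hat\beta$ be the coefficient on the first set of regressors, $\mathrm{RSS}$ the residual sum of squares, and $G_T$ the upper left $m\times m$ block of the inverse cross-product matrix of the regressors. With $\bar x_k$ the mean of $x_t$ over $I_k$, put
$$\hat\sigma^2=\frac{K\,\mathrm{RSS}}{T(K-2m)},\qquad \hat M=\frac K{T^3}(RG_TR')^{-1},\qquad \hat S=\frac{6K}{T^2}\sum_{k=1}^K\sum_{t\in I_k}(x_t-\bar x_k)(x_t-\bar x_k)',$$
$$\hat\Sigma=(R\hat S^{-1}R')^{-1},\qquad \hat J=\hat\Sigma^{-1/2}\hat M\hat\Sigma^{-1/2},\qquad \hat Z=\hat J^{1/2}\hat\Sigma^{1/2}\,T(R\hat\beta-r_0)/\hat\sigma .$$
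Then $|\hat Z|^2$ is the textbook Wald statistic of the block regression. As $K$ is fixed, $\hat\sigma^2$ and $\hat S$ have random limits and act as self-normalizers. For a continuous critical value function $h$, the *self-normalized test* is
$$\varphi_T^{K,h}=\mathbb 1\big\{|\hat Z|^2>h(\hat Z/|\hat Z|,\hat J)\big\}.\tag{3.2}$$
It accepts if any of these quantities is undefined.

**Proposition 1.** *Under Assumption 1 and $\beta=\beta_0+c/T$, the rejection probability of $\varphi^{K,h}_T$ converges to a limit $\pi_{K,h}(\rho)$ that depends only on $m,s,K,h$ and $\rho$.*

The next result transfers power comparisons from the limiting problem to self-normalized tests. A uniform approximation of power functions would not suffice, because power differences vanish both as $\rho\to0$ and as $\rho\to\infty$.

**Proposition 2.** *Let $h$ be a critical value function with $\pi_h(0)=\alpha$, and let $\varepsilon>0$. There are $K$ and a continuous critical value function $\tilde h$ such that $\pi_{K,\tilde h}(0)=\alpha$ and*
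$$\pi_{K,\tilde h}(\rho)\ge\min\big\{\pi_h(\rho)-\varepsilon\rho^2e^{-\rho^2},\ 1-\varepsilon e^{-\rho/2}\big\}\qquad\text{for all }\rho\ge0 .$$

## 4 Local Asymptotic Power

### 4.1 A Lower Bound for a Single Restriction

Let $\alpha^*=\mathbb P(\chi_1^2>1)$. Let $\mathcal G$ be the class of centered stationary Gaussian processes $\{w_t\}$ whose spectral density $f$ is continuous and positive definite, with $2\pi f(0)=I_{m+1}$. Each of them satisfies Assumption 1 with $\Omega=I_{m+1}$. Indeed, Fejér's theorem gives convergence of the covariances, and $\mathbb E|\sum_{t\le n}w_t|^4=O(n^2)$ gives tightness. Let $\mathcal G_0$ consist of the finite order moving averages in $\mathcal G$.

**Theorem 1.** *Let $s=1$ and $\alpha\le\alpha^*$. Suppose that a test satisfies*
$$\limsup_{T\to\infty}\mathbb E_{P,\beta_0}\varphi_T\le\alpha,\qquad \liminf_{T\to\infty}\mathbb E_{P,\beta_0+c/T}\,\varphi_T\ge\pi_{\rm FM}(\rho)\tag{4.1}$$
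*for every $P\in\mathcal G_0$, every $\beta_0$ in $\mathrm H_0$ and every $c$ with $Rc\ne0$. Then there are $P\in\mathcal G$ and $\beta_0$ in $\mathrm H_0$ with*
$$\limsup_{T\to\infty}\mathbb E_{P,\beta_0}\varphi_T=1 .$$
*The spectral density of $P$ can be chosen arbitrarily close, uniformly in the frequency, to that of standard white noise.*

The proof first shows that (4.1) forces a test, after removal of the nuisance coefficients, to agree asymptotically with the efficient Wald test. It then biases that test by a small change of the cross-spectrum at low frequencies.

**Remark 1.** The obstacle is the one-sided long-run covariance between $u_t$ and $v_t$, which is not continuous under uniformly small changes of the spectral density. Our perturbations are the sine polynomials from Fejér's example of a continuous function with a divergent Fourier series (Zygmund, 1959, Chapter VIII). The class $\mathcal G$ imposes no summability on the autocovariances, so Theorem 1 does not conflict with the validity of FM-OLS under its usual conditions.

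### 4.2 Tests That Improve on FM-OLS

**Theorem 2.** *Let $1\le s\le m$ and $\alpha\in(0,1)$.*

*(a) If $s\ge2$ or $\alpha>\alpha^*$, there are $K$ and a continuous critical value function $h$, depending only on $(m,s,\alpha)$, such that*
$$\pi_{K,h}(0)=\alpha\qquad\text{and}\qquad\pi_{K,h}(\rho)>\pi_{\rm FM}(\rho)\quad\text{for all }\rho>0 .$$

*(b) In every case, and for each $\lambda\in(0,1)$, there is a self-normalized test with $\pi_{K,h}(0)=\alpha$ and $\pi_{K,h}(\rho)>\pi_{\rm FM}(\lambda\rho)$ for all $\rho>0$.*

Theorem 1, Theorem 2(a) and Proposition 1 give the characterization stated in the introduction. Part (b) shows that the lower bound is sharp: the loss it requires can be made arbitrarily small.

The role of a second restriction is easy to describe. For $s\ge2$, the regressors may be informative in one direction and almost uninformative in another. The Wald test rejects when the standardized estimate is large in the uninformative direction, even if the informative direction supports the null. The orientation of $J$ is uniformly distributed, so some of these samples are less likely under every alternative than under the null. Their share of the level is better spent elsewhere.

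### 4.3 The Magnitude of the Gain

The argument just described uses rare events and guarantees only a very small gain. A second construction shows that the gain can be almost complete. In the following result, $T\to\infty$ is taken first.

**Theorem 3.** *Fix $\alpha\in(0,1)$ and let $m=s$. The tests in Theorem 2(a) can be chosen so that their power functions $\pi^{(s)}$ satisfy, as $s\to\infty$,*
$$\pi^{(s)}(\rho_s)\to1\quad\text{whenever }\rho_s/\log s\to\infty .$$
*In contrast, $\pi_{\rm FM}(\rho_s)\to\alpha$ whenever $\rho_s=o(s^{1/4})$. In particular, $\sup_\rho\{\pi^{(s)}(\rho)-\pi_{\rm FM}(\rho)\}\to1-\alpha$.*

Score-type tests are known to beat Wald tests against some high-dimensional alternatives (Goeman, van de Geer and van Houwelingen, 2006). Adding a rejection region of negligible null probability is the power enhancement device of Fan, Liao and Yao (2015). We use both ideas. The additional content of Theorem 3 is that, for each $s$, the asymptotic level is exactly $\alpha$ and no alternative loses power.

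**Remark 2.** Theorems 2 and 3 are existence results. The limiting rejection regions are given in the proofs, but $K$ and the continuous function $h$ come from an approximation argument that supplies no numerical values. Level and power are unconditional, as in Reichold and Jentsch (2022). The improved tests do not have level $\alpha$ conditionally on the regressors.

## 5 Conclusion

Under an invariance principle alone, a single restriction cannot be tested at conventional levels with the full local power of FM-OLS, although self-normalized tests come arbitrarily close. For joint hypotheses, self-normalized tests can exceed that power at every local alternative. We have not studied finite sample performance, and the largest gain available for a small number of restrictions remains open.

## References

Brown, L. D. (1990). An ancillarity paradox which appears in multiple linear regression. *Annals of Statistics* 18, 471–493.

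Cox, D. R. (1958). Some problems connected with statistical inference. *Annals of Mathematical Statistics* 29, 357–372.

Fan, J., Liao, Y. and Yao, J. (2015). Power enhancement in high-dimensional cross-sectional tests. *Econometrica* 83, 1497–1541.

Goeman, J. J., van de Geer, S. A. and van Houwelingen, H. C. (2006). Testing against a high dimensional alternative. *Journal of the Royal Statistical Society B* 68, 477–493.

Hwang, J. and Sun, Y. (2018). Simple, robust, and accurate F and t tests in cointegrated systems. *Econometric Theory* 34, 949–984.

Kiefer, N. M., Vogelsang, T. J. and Bunzel, H. (2000). Simple robust testing of regression hypotheses. *Econometrica* 68, 695–714.

Marden, J. I. (1981). Invariant tests on covariance matrices. *Annals of Statistics* 9, 1258–1266.

Marden, J. I. (1983). Admissibility of invariant tests in the general multivariate analysis of variance problem. *Annals of Statistics* 11, 1086–1099.

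Marden, J. and Perlman, M. D. (1980). Invariant tests for means with covariates. *Annals of Statistics* 8, 25–63.

Müller, U. K. (2007). A theory of robust long-run variance estimation. *Journal of Econometrics* 141, 1331–1352.

Müller, U. K. (2011). Efficient tests under a weak convergence assumption. *Econometrica* 79, 395–435.

Müller, U. K. and Watson, M. W. (2013). Low-frequency robust cointegration testing. *Journal of Econometrics* 174, 66–81.

Phillips, P. C. B. (1991). Optimal inference in cointegrated systems. *Econometrica* 59, 283–306.

Phillips, P. C. B. and Hansen, B. E. (1990). Statistical inference in instrumental variables regression with I(1) processes. *Review of Economic Studies* 57, 99–125.

Reichold, K. and Jentsch, C. (2022). A bootstrap-assisted self-normalization approach to inference in cointegrating regressions. arXiv:2204.01373.

Saikkonen, P. (1991). Asymptotically efficient estimation of cointegration regressions. *Econometric Theory* 7, 1–21.

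Shao, X. (2015). Self-normalization for time series: a review of recent developments. *Journal of the American Statistical Association* 110, 1797–1817.

Shepp, L. A. (1967). A first passage problem for the Wiener process. *Annals of Mathematical Statistics* 38, 1912–1914.

Vogelsang, T. J. and Wagner, M. (2014). Integrated modified OLS estimation and fixed-b inference for cointegrating regressions. *Journal of Econometrics* 178, 741–760.

Watson, G. N. (1944). *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge University Press.

Zygmund, A. (1959). *Trigonometric Series*, 2nd ed. Cambridge University Press.

## A Proofs of Main Results

For a positive definite $s\times s$ matrix $M$ independent of $\xi$, define
$$L_\rho(M)=\cosh(\rho\,\iota'M^{1/2}\xi)\,e^{-\nu/2},\qquad \nu=\rho^2M_{11}.$$
Let $\psi$ be a bounded even function of $\xi$, which may also depend on variables independent of $\xi$. The Gaussian likelihood ratio gives
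$$\mathbb E\,\psi(\xi+\rho M^{1/2}\iota)=\mathbb E[\psi(\xi)L_\rho(M)].\tag{A.1}$$
Writing $L=L_\rho(M)$, direct calculation gives $\mathbb E[L\mid M]=1$ and
$$e^{-\nu/2}\le L\le e^{|\xi|^2-\nu/4},\qquad \mathbb E[(L-1)^2\mid M]=\cosh\nu-1,\qquad \mathbb E[|L-1|\mid M]\le2\min(\nu,1).\tag{A.2}$$
Since $J_{11}\le\int W_1^2$, the Cameron–Martin formula $\mathbb E\exp(-\frac{\rho^2}2\int W_1^2)=(\cosh\rho)^{-1/2}$ yields
$$1-\pi_{\rm FM}(\rho)\ge(1-\alpha)\,\mathbb Ee^{-\rho^2J_{11}/2}\ge(1-\alpha)e^{-\rho/2}.\tag{A.3}$$
We write $\mathbb P_\rho$ for the law of $(Z,J)=(Z_\rho,J)$ and put $\theta=Z/|Z|$. Expectations involving $\theta$ are taken under $\mathbb P_0$, where $|Z|$, $\theta$ and $J$ are independent.

The lemmas of this appendix are proved in Appendix B.

**Lemma 1.** *Let $M_n$ be positive definite functions of $W$ with $M_n\overset p\to J$ and $M_{n,11}\le\int W_1^2$. Let $\psi_n\overset p\to\psi$ be $[0,1]$-valued with $\mathbb E\psi_n=\mathbb E\psi$. Then, for every finite $\rho_0$,*
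$$\sup_{0<\rho\le\rho_0}\rho^{-2}\big|\mathbb E[\psi_nL_\rho(M_n)]-\mathbb E[\psi L_\rho(J)]\big|\to0 .$$

**Lemma 2.** *(a) Every nonempty open set of positive definite matrices contains $J$ with positive probability.*

*(b) Let $q$ be the squared $L^2[0,1]$-distance from $W_1$ to a random subspace of dimension at most $m$ that is independent of $W_1$. Then $\mathbb Ee^{-tq}\le2^{(m+1)/2}e^{-\sqrt t/7}$ for $t\ge0$.*

We next define the limits of the statistics in Section 3.2. On the $k$th of $K$ equal subintervals of $[0,1]$, let $\bar W$ equal the average $\bar W^{(k)}$ of $W$, and let $U$ equal $K$ times the increment $\Delta_kW$. Let $M_K$ be the $L^2$ Gram matrix of the residuals of $\bar W_1,\dots,\bar W_s$ after projection on $\bar W_{s+1},\dots,\bar W_m$ and $U$. Put
$$S_K=6K\!\int(W-\bar W)(W-\bar W)',\qquad \Sigma_K=\big([I_s,0]S_K^{-1}[I_s,0]'\big)^{-1},\qquad J_K=\Sigma_K^{-1/2}M_K\Sigma_K^{-1/2}.$$
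The matrix $O_K=J_K^{1/2}\Sigma_K^{1/2}M_K^{-1/2}$ is orthogonal. Let $V_K\sim\chi^2_{K-2m}/(K-2m)$ be independent of $(W,\xi)$.

**Lemma 3.** *We have $M_{K,11}\le\int W_1^2$. As $K\to\infty$, $M_K\overset p\to J$ and $\Sigma_K\overset p\to I_s$. For $K\ge K_0$ and $t\geq 0$,*
$$\mathbb Ee^{-t\Sigma_{K,11}}\le2^{(m+1)K_0/2}e^{-\sqrt{6K_0t}/7}.$$

**Proof of Proposition 1.** A nonsingular linear change of $x_t$, with the corresponding change of $\beta$ and $R$, leaves $(\hat Z,\hat J)$ unchanged. Replacing $(R,r_0)$ by $(AR,Ar_0)$, with $A$ nonsingular, turns this pair into $(O\hat Z,O\hat JO')$ for an orthogonal $O$. Neither change affects the test or $\rho$. We may therefore assume $\Omega_{vv}=I_m$, $R=[I_s,0]$ and $Rc=\Omega_{u\cdot v}^{1/2}\rho\iota$.

By Assumption 1, the block sums of $T^{-3/2}x_t$ and $T^{-1/2}v_t$ converge to $\bar W^{(k)}/K$ and $\Delta_kW$. These limits have a nonsingular joint Gaussian law, so the limiting design has full rank almost surely. Jointly with them, the block sums of $T^{-1/2}(u_t-\Omega_{uv}v_t)$ converge to independent $\mathcal N(0,\Omega_{u\cdot v}/K)$ variables that are independent of $W$. Given $W$, the limit is thus a Gaussian linear model, and
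$$(\hat Z,\hat J)\overset w\to\big(V_K^{-1/2}O_K(\xi+\rho M_K^{1/2}\iota),\ J_K\big).\tag{A.4}$$
The first component has a density given $W$, so equality in (3.2) has limiting probability zero. The continuous mapping theorem completes the proof. $\square$

**Proof of Proposition 2.** Let $H=1+\sup h$.

*Step 1: rejecting when the information is very small.* For small $\delta>0$ put
$$h_\delta=h\,\mathbb 1\{\lambda_{\min}(J)\ge\delta\}+t_\delta\mathbb 1\{\lambda_{\min}(J)\ge8\}.$$
The first modification raises the null rejection probability by $o(1)$ as $\delta\to0$. By Lemma 2(a), the second lowers it by a continuous, strictly increasing function of $t_\delta$ that does not depend on $\delta$. We can thus choose $t_\delta\to0$, $t_\delta\in[0,1]$, with $\pi_{h_\delta}(0)=\alpha$.

Power is lost only on $E_\delta=\{\lambda_{\min}(J)\ge8,\ h<|Z|^2\le h+t_\delta\}$. By (A.2), $\mathbb P_\rho(E_\delta)\le\mathbb P_0(E_\delta)e^{H-2\rho^2}$, and $\mathbb P_0(E_\delta)\to0$. Use this bound for $\rho\ge1$, and Lemma 1 with $M_n=J$ for $\rho\le1$. We can then fix $\delta$ such that
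$$\pi_{h_\delta}(\rho)\ge\pi_h(\rho)-\tfrac\varepsilon2\rho^2e^{-\rho^2}\quad\text{for all }\rho.\tag{A.5}$$

*Step 2: approximation.* Approximate $h_\delta$ in $L^1(\mathbb P_0)$ by continuous functions $h_n$ with values in $[0,H]$. By averaging over the orthogonal group and multiplying by a continuous cutoff, we may assume that they are critical value functions vanishing on $\{\lambda_{\min}(J)\le\delta/2\}$.

At $\rho=0$, the limit in (A.4) converges in probability to $(\xi,J)$ as $K\to\infty$, by Lemma 3. We can therefore choose $K_n\to\infty$ such that
$$h_n(O_{K_n}\xi/|\xi|,J_{K_n})\overset p\to h_\delta(\xi/|\xi|,J).$$
The functions $k\mapsto\pi_{K_n,kh_n}(0)$ are continuous. They converge pointwise to $\pi_{kh_\delta}(0)$, which is strictly decreasing in $k$ and equals $\alpha$ at $k=1$. Hence there are $k_n\to1$ such that $\pi_n:=\pi_{K_n,k_nh_n}$ satisfies $\pi_n(0)=\alpha$ for large $n$. All these tests are even in $\xi$. By (A.1) and Lemma 1,
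$$\sup_{0<\rho\le\rho_0}\rho^{-2}|\pi_n(\rho)-\pi_{h_\delta}(\rho)|\to0\quad\text{for every finite }\rho_0.\tag{A.6}$$

*Step 3: distant alternatives.* Write $K=K_n$ and $\mu=\rho M_K^{1/2}\iota$. For large $n$, acceptance implies almost surely that $M_K\ge\frac\delta2\Sigma_K$ and $|\xi+\mu|^2\le2HV_K$. Given $W$, the second event has probability at most
$$\mathbb Ee^{HV_K}\;\mathbb E\big[e^{-|\xi+\mu|^2/2}\mid W\big]\le Ce^{-|\mu|^2/4},$$
with $C$ independent of $n$. Therefore $1-\pi_n(\rho)\le C\,\mathbb E\exp(-\delta\rho^2\Sigma_{K,11}/8)$.

Lemma 3 with a sufficiently large $K_0$ bounds this by $C'e^{-\rho}$ for all large $n$. Choose $\rho_0$ with $C'e^{-\rho_0/2}\le\varepsilon$. Then $\pi_n(\rho)\ge1-\varepsilon e^{-\rho/2}$ for $\rho\ge\rho_0$. For $\rho\le\rho_0$, the claim follows from (A.5) and (A.6) once $n$ is large. $\square$

**Proof of Theorem 1.** Rotate $x_t$, rescale the restriction, and subtract a fixed linear function of $x_t$ from $y_t$. This preserves $\mathcal G$ and $\mathcal G_0$ and reduces the hypothesis to $\beta_1=0$. Let $y$ and $X_1$ be the vectors of observations on $y_t$ and $x_{1t}$, and let $X_2$ be the matrix of the other regressors. In this proof $c$ is a scalar. For $\beta=[c/T,0']'$ we have $\rho=|c|$.

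*Step 1: removing the nuisance coefficients.* This step is void if $m=1$. Let $\hat b=(X_2'X_2)^{-1}X_2'y$, let $\mathcal N$ be the standard normal law on $\mathbb R^{m-1}$, and define
$$\bar\varphi_T(y)=\int\varphi_T\big(y+X_2(b-\hat b)\big)\,\mathcal N(db).$$
Here the dependence on the regressors is suppressed. The test $\bar\varphi_T$ depends on $y$ only through its residual on $X_2$.

For $P\in\mathcal G$ and $\beta=[c/T,0']'$ we have $|y|=O_{\mathbb P}(T^{1/2})$ and $(X_2'X_2)^{-1}=O_{\mathbb P}(T^{-2})$, so $\hat b\overset p\to0$. A shift by $\hat b$ changes $\mathcal N$ by at most $\min(|\hat b|,1)$ in total variation. Thus
$$\mathbb E_{P,[c/T,0']'}\,\bar\varphi_T=\int\mathbb E_{P,[c/T,b']'}\,\varphi_T\ \mathcal N(db)+o(1).$$
By Fatou's lemma, $\bar\varphi_T$ satisfies (4.1) at $\beta_0=0$ for these alternatives. Again by Fatou's lemma, $\limsup_T\mathbb E_{P,0}\bar\varphi_T=1$ implies the conclusion for $\varphi_T$ at $\beta_0=[0,b']'$, for almost every $b$. It suffices to treat $\bar\varphi_T$.

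*Step 2: the test must agree with the Wald test.* Let $v_t\sim\mathcal N(0,I_m)$ and $e_t\sim\mathcal N(0,1)$, $t\in\mathbb Z$, all be independent. A *filter* is a real sequence $a=(a_j)_{j\in\mathbb Z}$ whose transfer function is continuous and vanishes at frequency zero. Write $\|a\|$ for the supremum norm of the transfer function. Let $P_a$ be the law of $\{w_t\}$ when
$$u_t=e_t+(a*v_1)_t,\qquad (a*v_1)_t=\sum_ja_jv_{1,t-j}.$$
Its spectral density satisfies $\det(2\pi f)=1$ and $2\pi f(0)=I_{m+1}$. So $P_a\in\mathcal G$, and $P_a\in\mathcal G_0$ if $a$ has finite support. We also write $P_a$ for the joint law of $y$ and the whole sequence $v$ when $\beta=0$.

Fix a finitely supported $a$. Let $\tilde x$ be the residual of $X_1$ on $X_2$, and put
$$\mathcal J_T=|\tilde x|^2/T^2,\qquad \xi_T=\tilde x'(y-a*v_1)/|\tilde x|,\qquad D_T=\mathbb 1\{\xi_T^2>z\}-\bar\varphi_T .$$
Under $P_a$, the variable $\xi_T$ is standard normal and independent of $v$. Moreover $\mathcal J_T\overset w\to J$, $\mathbb E\mathcal J_T\le1$ and $\mathbb E\mathcal J_T^2\le3$. We claim that
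$$D_T\to0\quad\text{in }P_a\text{-probability}.\tag{A.7}$$

For $\bar\varphi_T$, the alternative $\beta_1=c/T$ is equivalent to shifting $y$ by $c\tilde x/T$. Its average power at $\pm c$ is therefore $\mathbb E[\bar\varphi_TL_{T,c}]$, where
$$L_{T,c}=\cosh(c\mathcal J_T^{1/2}\xi_T)\,e^{-c^2\mathcal J_T/2}.$$
Also $\mathbb E[\mathbb 1\{\xi_T^2>z\}L_{T,c}]\to\pi_{\rm FM}(c)$. By (4.1) and (A.2), the function $\Gamma_T(c)=\mathbb E[D_T(L_{T,c}-1)]$ satisfies, for all $c>0$,
$$\limsup_T\Gamma_T(c)\le0,\qquad|\Gamma_T(c)|\le2\min(c^2,1).\tag{A.8}$$

The condition $\alpha\le\alpha^*$ means $z\ge1$. Suppose first that $z>1$. We use power weights over alternatives, a device familiar from square-root boundary problems (Shepp, 1967). For $0<p<2$ let
$$g_p(\xi)=\int_0^\infty\big(\cosh(c\xi)e^{-c^2/2}-1\big)c^{-1-p}\,dc .$$
This is finite, continuous in $p$ and strictly increasing in $|\xi|$. As $p\downarrow0$, the integral over $c>1$ drives $g_p(\sqrt z)$ to $-\infty$. Near $c=0$, the bracket at $\xi=\sqrt z$ behaves like $(z-1)c^2/2$, so $g_p(\sqrt z)\to+\infty$ as $p\uparrow2$. Fix $p$ with $g_p(\sqrt z)=0$. Then $D_Tg_p(\xi_T)\ge0$. Fubini's theorem and a change of scale give
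$$\int_0^\infty\Gamma_T(c)\,c^{-1-p}\,dc=\mathbb E\big[|D_T|\,\mathcal J_T^{p/2}\,|g_p(\xi_T)|\big].$$
By (A.8) and Fatou's lemma, this tends to zero. The factor multiplying $|D_T|$ converges weakly to an almost surely positive variable, so (A.7) follows.

Now let $z=1$ and write $\nu=c^2\mathcal J_T$. Given $v$, the remainder $L_{T,c}-1-\nu(\xi_T^2-1)/2$ has second moment $\cosh\nu-1-\nu^2/2$ and first absolute moment at most $2+\nu$. Its first absolute moment is hence at most $3\nu^2$. By (A.8),
$$\limsup_T\mathbb E\big[|D_T|\,\mathcal J_T\,|\xi_T^2-1|\big]\le18c^2\quad\text{for all }c>0,$$
which again gives (A.7).

*Step 3: a small perturbation that causes rejection.* Keep $a$ and the definition of $\xi_T$ fixed, and let $\varepsilon\in(0,1)$. For an integer $N\ge2$ define the filter $d=d^{T,N}$ by
$$d_j=\frac\varepsilon j\,\mathbb 1\{T/N^2<|j|\le T/N\}.$$
The partial sums of $\sum_{j\ge1}\sin(j\lambda)/j$ are bounded in absolute value by 2, so $\|d\|\le8\varepsilon$.

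Given $v$, passing from $P_a$ to $P_{a+d}$ shifts a Gaussian vector with identity covariance by $d*v_1$. The expected squared length of the shift is $T\sum_jd_j^2$, which is bounded in $T$ for fixed $N$. Hence $P_{a+d}$ is contiguous with respect to $P_a$, and (A.7) also holds under $P_{a+d}$.

Under $P_{a+d}$,
$$\xi_T=\tilde x'e/|\tilde x|+\mathcal J_T^{-1/2}\,T^{-1}\tilde x'(d*v_1).\tag{A.9}$$
Consider the Gaussian quadratic forms $Q_i=T^{-1}\sum_{t\le T}x_{it}(d*v_1)_t$. The cumulation matrix has Frobenius norm at most $T$, and convolution with $d$ has operator norm $\|d\|$. Thus $\operatorname{Var}Q_i\le2\|d\|^2\le128$. For $i>1$ the mean of $Q_i$ is zero, whereas
$$\liminf_T\mathbb EQ_1=\liminf_T\sum_{j>0}(1-j/T)\,d_j\ge\tfrac\varepsilon2\log N .$$
The coefficients in the regression of $X_1$ on $X_2$ are tight, as is $\mathcal J_T$, and their laws do not depend on $N$. So the last term in (A.9) diverges in probability when $T\to\infty$ and then $N\to\infty$. For a sufficiently large fixed $N$ and all large $T$, we conclude that
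$$\mathbb E_{P_{a+d},0}\,\bar\varphi_T\ge1-\varepsilon .$$

*Step 4: a single process.* Start with $a^{(0)}=0$ and any $\varepsilon_1\in(0,1)$. Applying Step 3 repeatedly gives finitely supported filters $a^{(n)}$ and sample sizes $T_n\uparrow\infty$ with
$$\|a^{(n)}-a^{(n-1)}\|\le8\varepsilon_n,\qquad\mathbb E_{P_{a^{(n)}},0}\,\bar\varphi_{T_n}\ge1-\varepsilon_n,\qquad\varepsilon_{n+1}=\min(\varepsilon_n/2,\,1/T_n).$$
The transfer functions converge uniformly. Their limit defines a filter $a$ with $\|a\|\le16\varepsilon_1$ and $\|a-a^{(n)}\|\le16/T_n$.

At sample size $T_n$, the total variation distance between $P_a$ and $P_{a^{(n)}}$ is at most the expected length of the conditional mean shift. This is at most $T_n^{1/2}\|a-a^{(n)}\|\to0$. Hence $\mathbb E_{P_a,0}\bar\varphi_{T_n}\to1$. Since $\varepsilon_1$ was arbitrary, the last assertion follows as well. $\square$

**Proof of Theorem 2.** (a) By Proposition 2 and (A.3), it suffices to find a critical value function $h$ and a constant $c_1>0$ with
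$$\pi_h(0)=\alpha,\qquad\pi_h(\rho)-\pi_{\rm FM}(\rho)\ge c_1\rho^2e^{-\rho^2}\quad\text{for all }\rho.\tag{A.10}$$
One then takes $\varepsilon<\min(c_1,1-\alpha)$.

The law $\mathbb P_0$ is invariant under $(Z,J)\mapsto(OZ,OJO')$. For invariant events $E$, (A.1) therefore gives $\mathbb P_\rho(E)=\int_E\bar L_\rho\,d\mathbb P_0$, where
$$\bar L_\rho=\int\cosh(\rho\,\omega'J^{1/2}Z)\,e^{-\rho^2\omega'J\omega/2}\,d\omega$$
and $d\omega$ is the uniform law on the unit sphere. We first find constants $\eta\in(0,1)$ and $t_0>0$, and an invariant set $\mathcal B\subset\{\lambda_{\max}(J)>1\}$ of pairs $(\theta,J)$ with $\mathbb P_0(\mathcal B)>0$, such that
$$\bar L_\rho\le e^{-\eta\rho^2}\quad\text{for all }\rho,\text{ whenever }(\theta,J)\in\mathcal B\text{ and }|Z|^2\le z+t_0.\tag{A.11}$$

If $s=1$, then $z<1$. Since $\cosh r\le e^{r^2/2}$, we can take $\mathcal B=\{J>1\}$, $t_0=(1-z)/2$ and $\eta=(1-z)/4$.

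If $s\ge2$, take $t_0=1$. The function $A(\rho)=\int e^{-\rho^2\omega_1^2/8}d\omega$ decreases to zero. Choose $\rho_1\ge1$ with $A(\rho_1)\le e^{-(z+1)}$, put $\delta=\rho_1^{-2}$, and let
$$\mathcal B=\{\lambda_{\max}(J)>1,\ \lambda_{\min}(J)>\delta/2,\ \theta'J\theta<\delta\}.$$
This set is open, and it is nonempty because $s\ge2$. It has positive probability by Lemma 2(a). For $\rho\ge\rho_1$, the upper bound in (A.2) gives
$$\bar L_\rho\le e^{z+1}\int e^{-\rho^2\omega'J\omega/4}d\omega\le e^{z+1}e^{-\delta\rho^2/16}A(\rho)\le e^{-\delta\rho^2/16}.$$
For $\rho\le\rho_1$, Jensen's inequality gives $A(\rho)\le A(\rho_1)^{\delta\rho^2}$. Since $Z'JZ\le(z+1)\delta$,
$$\bar L_\rho\le e^{(z+1)\delta\rho^2/2}A(\rho)\le e^{-\delta\rho^2/2}.$$
Thus (A.11) holds with $\eta=\delta/16$.

Now let $\mathcal A=\{\lambda_{\max}(J)<\delta'\}$ with $0<\delta'\le\eta$. This set is disjoint from $\mathcal B$, and $\bar L_\rho\ge e^{-\eta\rho^2/2}$ on it. The number $p=(1-\alpha)\mathbb P_0(\mathcal A)$ is positive and tends to zero with $\delta'$. For small $\delta'$ there is hence $t\in(0,t_0]$ with $\mathbb P_0(\mathcal B)\,\mathbb P(z<\chi^2_s\le z+t)=p$.

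Set $h=0$ on $\mathcal A$, $h=z+t$ on $\mathcal B$, and $h=z$ elsewhere. Then $\pi_h(0)=\alpha$ and
$$\pi_h(\rho)-\pi_{\rm FM}(\rho)\ge p\big(e^{-\eta\rho^2/2}-e^{-\eta\rho^2}\big)\ge\tfrac12p\eta\,\rho^2e^{-\rho^2}.$$

(b) The derivative of $\mathbb P(\chi^2_s(\nu)>z)$ in the noncentrality $\nu$ is the density of $\chi^2_{s+2}(\nu)$ at $z$. This is at least $c_2e^{-\nu/2}$, where $c_2>0$ is the central density at $z$. Therefore
$$\pi_{\rm FM}(\rho)-\pi_{\rm FM}(\lambda\rho)\ge c_2(1-\lambda^2)\,\mathbb E[J_{11}\mathbb 1\{J_{11}\le2\}]\,\rho^2e^{-\rho^2}.$$
Apply Proposition 2 to $h\equiv z$ with a small $\varepsilon$, and use (A.3) at $\lambda\rho$. $\square$

For Theorem 3, let $m=s$, so that $J=\int WW'$. Put $j=J_{11}$ and
$$g=\theta'J\theta-\frac{\operatorname{tr}J}s-2\Big(\operatorname{tr}J-\frac s2\Big),\qquad \mathcal L_\rho(r)=\cosh(\rho\sqrt r\,\theta'J^{1/2}\iota)\,e^{-\rho^2j/2},\qquad\bar\ell(\rho)=\mathbb E\mathcal L_\rho(z).$$
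Note that $\mathbb Eg=0$. The next lemma shows that lowering the critical value in proportion to $g$ raises power, to first order, at every alternative.

**Lemma 4.** *There are $c_0,C>0$, depending only on $\alpha$, such that for all large $s$ and all $\rho\geq 0$,*
$$|\bar\ell(\rho)-1|\le C\rho^2/\sqrt s,\qquad\mathbb E[g\,\mathcal L_\rho(z)]\ge c_0\min(\rho^2,1)\,\bar\ell(\rho).$$

**Proof of Theorem 3.** We need only consider large $s$. Call a quantity *negligible* if it is $O(s^{-k})$ for every $k$.

*Step 1: the critical value function.* The trace of $J$ is a sum of $s$ independent copies of $j$, which has mean $1/2$ and a finite exponential moment. So $\mathbb P(\operatorname{tr}J>s)$ is negligible. The same is true of $\mathbb P_0(E)$, where
$$E=\{Z'JZ>(\log s)^2\operatorname{tr}J\}\cup\{\lambda_{\min}(J)<s^{-4}\}.$$
Indeed, given $J$, the ratio $\xi'J\xi/\operatorname{tr}J$ is a convex combination of $\chi_1^2$ variables. By Jensen's and Markov's inequalities, the first event has probability at most $\sqrt2\,e^{-(\log s)^2/4}$. On the second event, some diagonal entry of $J^{-1}$ exceeds $s^3$, so some $W_i$ has squared distance less than $s^{-3}$ from the span of the others. By Lemma 2(b), this has probability at most $s\,2^{(s+1)/2}\exp(1-s^{3/2}/7)$.

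Let $F$ be the $\chi^2_s$ distribution function and put $\varepsilon=s^{-20}$. For $a\in[0,1]$ define $h_1$ and $h$ by
$$F(h_1)=F(z)-\varepsilon(g-a)\mathbb 1\{\operatorname{tr}J\le s\},$$
$$h=\min\Big\{h_1,\ \frac{(\log s)^2\operatorname{tr}J}{\theta'J\theta}\Big\}\,\mathbb 1\{\lambda_{\min}(J)\ge s^{-4}\}.$$
On $\{\operatorname{tr}J\le s\}$ we have $|g-a|\le2s$. The density of $F$ is at least a constant multiple of $s^{-1/2}$ on $[z-1,z+1]$, so $|h_1-z|\le s^{-18}$. Thus $h$ is a critical value function. Up to a null set, its rejection region is the disjoint union of $\{|Z|^2>h_1\}$ and $E_a=E\cap\{|Z|^2\le h_1\}$.

*Step 2: an expansion.* Put $Y=(a-g)\mathbb 1\{\operatorname{tr}J>s\}$. Since $\theta'J\theta\le\operatorname{tr}J$, we have $0\le Y\le3\operatorname{tr}J\,\mathbb 1\{\operatorname{tr}J>s\}$. Hence $\mathbb EY$ and $\mathbb E[Yj]$ are negligible.

By (A.1), $\pi_{h_1}(\rho)-\pi_{\rm FM}(\rho)=\mathbb E\int_{h_1}^z\mathcal L_\rho(r)\,dF(r)$. Also $|\partial_r\log\mathcal L_\rho(r)|\le\rho^2j/2$, and $j\le s$ whenever $h_1\ne z$. For $\rho\le s^5$, the logarithm of the integrand therefore varies by at most $s^{-17}\rho^2\le s^{-7}\min(\rho^2,1)$. With $\Delta=\pi_h-\pi_{\rm FM}$, it follows that for $\rho\le s^5$,
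$$\frac{\Delta(\rho)}\varepsilon=\mathbb E[g\mathcal L_\rho(z)]-a\bar\ell(\rho)+\mathbb E[Y\mathcal L_\rho(z)]+\frac{\mathbb P_\rho(E_a)}\varepsilon+\mathrm{err}(\rho),\tag{A.12}$$
where $|\mathrm{err}(\rho)|\le4s^{-6}\min(\rho^2,1)\bar\ell(\rho)$.

At $\rho=0$, the right side is $-a+\mathbb EY+\mathbb P_0(E_a)/\varepsilon$. This is continuous in $a$, nonnegative at $a=0$ and negative at $a=1$. Choose $a$ to make it zero. Then $\pi_h(0)=\alpha$ and $a$ is negligible.

*Step 3: domination.* For $1\le\rho\le s^5$, the third and fourth terms in (A.12) are nonnegative. Lemma 4 gives $\Delta(\rho)\ge\varepsilon c_0\bar\ell(\rho)/2$.

For $\rho\le1$, subtract from (A.12) its value at zero. The bound $\mathcal L_\rho\ge1-\rho^2j/2$ and Lemma 4 give
$$\frac{\Delta(\rho)}\varepsilon\ge\rho^2\Big\{(c_0-4s^{-6})\bar\ell(\rho)-\frac C{\sqrt s}-\frac{\mathbb E[Yj]}2-\frac{\{\mathbb Ej^2\;\mathbb P_0(E)\}^{1/2}}{2\varepsilon}\Big\}\ge\frac{c_0}2\rho^2 .$$

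For $\rho\ge s^5$, acceptance requires $|Z|^2\le z+1$ and $j\ge s^{-4}$. By (A.2),
$$1-\pi_h(\rho)\le e^{z+1-s\rho/4}\le\tfrac12(1-\alpha)e^{-\rho/2}.$$
Together with (A.3), these three bounds establish (A.10) with a constant depending on $s$. Proposition 2, applied with a sufficiently small tolerance, now yields a self-normalized test as in Theorem 2(a) that also satisfies $\pi^{(s)}\ge\pi_h-1/s$.

*Step 4: the limits.* We have $(Z_\rho'JZ_\rho)^{1/2}\ge\rho|J\iota|-|J^{1/2}\xi|$ and $\mathbb E|J^{1/2}\xi|^2=s/2$. By the law of large numbers, $\operatorname{tr}J/s\to1/2$. Applied conditionally on $W_1$, it also gives
$$|J\iota|^2/s\to\kappa:=\int_0^1\Big(\int_r^1W_1\Big)^2dr>0 .$$
Hence $\pi_h(\rho_s)\ge\mathbb P_{\rho_s}(E)\to1$ if $\rho_s/\log s\to\infty$. Finally, $|Z_\rho|^2=|\xi|^2+O_{\mathbb P}(\rho+\rho^2)$, while $(|\xi|^2-s)/\sqrt{2s}$ is asymptotically standard normal. So $\pi_{\rm FM}(\rho_s)\to\alpha$ if $\rho_s=o(s^{1/4})$. $\square$

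## B Proofs of Auxiliary Results

**Proof of Lemma 1.** The function $\Lambda_\rho(M)=\rho^{-2}(L_\rho(M)-1)$ extends to $\rho=0$ as a jointly continuous function of $(\rho,M,\xi)$. We show that
$$\mathbb E[\psi_n\Lambda_{\rho_n}(M_n)]\to\mathbb E[\psi\Lambda_\rho(J)]\quad\text{whenever }\rho_n\to\rho\text{ in }[0,\rho_0].$$
This suffices, since it also applies to the constant sequence $(\psi,J)$ and since $\mathbb E\psi_n=\mathbb E\psi$.

The integrands converge in probability. By (A.2), they are bounded in $L^2$ on $\{\int W_1^2\le C\}$. On the complement, their $L^1$-norm is at most $2\,\mathbb E[\int W_1^2\;\mathbb 1\{\int W_1^2>C\}]$, which vanishes as $C\to\infty$. They are therefore uniformly integrable. $\square$

**Proof of Lemma 2.** (a) The matrix $J$ is a continuous function of $W$ at every path with linearly independent components. Each positive definite matrix is attained at such a path, and Wiener measure has full support among continuous paths starting at zero.

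(b) The $k$th eigenvalue of the Brownian covariance operator is $\{\pi(k-1/2)\}^{-2}\ge(\pi k)^{-2}$. Condition on the subspace. By the min-max principle, the $k$th eigenvalue of the covariance operator of the residual is at least the $(k+m)$th Brownian eigenvalue. Hence
$$\mathbb Ee^{-tq}\le\prod_{k>m}\Big(1+\frac{2t}{\pi^2k^2}\Big)^{-1/2}.$$
At least $\sqrt{2t}/\pi-m-1$ of the factors are at most $2^{-1/2}$. The claim follows from $\log2/(\sqrt2\,\pi)>1/7$. $\square$

**Proof of Lemma 3.** Projections decrease norms, so $M_{K,11}\le\int\bar W_1^2\le\int W_1^2$. As $K\to\infty$, we have $\int\bar W\bar W'\to\int WW'$ and $K^{-1}\int UU'=\sum_k\Delta_kW\Delta_kW'\overset p\to I_m$. Further,
$$\int\bar WU'=\sum_kW\big(\tfrac{k-1}K\big)\Delta_kW'+\sum_k\big\{\bar W^{(k)}-W\big(\tfrac{k-1}K\big)\big\}\Delta_kW'.$$
The first sum is bounded in $L^2$ and the second in $L^1$. Projecting on $U$ thus changes the Gram matrix of $\bar W$ by $O_{\mathbb P}(1/K)$, and $M_K\overset p\to J$.

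By Brownian scaling, $S_K$ is $6/K$ times a sum of $K$ independent copies of $\int(W-\int W)(W-\int W)'$, which has mean $I_m/6$. So $\Sigma_K\overset p\to I_s$.

The entry $\Sigma_{K,11}$ is the minimum of $b'S_Kb$ over vectors $b\in\mathbb R^m$ whose first $s$ coordinates equal $\iota$. Minimizing in each block separately gives $\Sigma_{K,11}\ge(6/K)\sum_kq_k$. Here the $q_k$ are independent copies of the squared distance $q$ from $W_1$ to the span of $1,W_{s+1},\dots,W_m$. By Lyapunov's inequality,
$$\mathbb Ee^{-t\Sigma_{K,11}}\le\big(\mathbb Ee^{-6tq/K}\big)^K\le\big(\mathbb Ee^{-6tq/K_0}\big)^{K_0}.$$
Lemma 2(b) completes the proof. $\square$

**Proof of Lemma 4.** Let $b=s/2$ and $F_b(y)=\sum_{k\ge0}y^k/\{(b)_kk!\}$, where $(b)_k$ is the rising factorial. Then $\mathbb E\cosh(a'\theta)=F_b(|a|^2/4)$ for $a\in\mathbb R^s$. The product formula for Bessel functions (Watson, 1944, Section 15.41) states that $F_b(y)=\prod_k(1+y/y_k)$ with all $y_k>0$. Comparing coefficients gives
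$$\sum_ky_k^{-1}=\frac1b,\qquad\sum_ky_k^{-2}=\frac1{b^2(b+1)},\qquad\sum_ky_k^{-3}=\frac2{b^3(b+1)(b+2)}.$$
With $\nu=\rho^2j$, we have $\mathbb E[\mathcal L_\rho(z)\mid J]=\ell(\nu):=e^{-\nu/2}F_b(z\nu/4)$.

*Step 1: the function $\ell$.* Let $\zeta$ be the $(1-\alpha)$-quantile of $\mathcal N(0,1)$, so that $(z-s)/\sqrt{2s}\to\zeta$. By the product formula, $k_s(t)=\log\ell(\sqrt s\,t)$ is concave. It satisfies $k_s(0)=0$, and $k_s'(0)=(z-s)/(2\sqrt s)$ is bounded. Expanding the logarithms to second order, with the third sum bounding the remainder, gives
$$k_s(t)\to\zeta t/\sqrt2-t^2/4\qquad\text{for each }t\ge0 .$$
By concavity there is $t_0$ such that $k_s<0$ and $k_s'\le-1$ on $[t_0,\infty)$ for all large $s$. Moreover, $k_s$ is uniformly bounded on compact intervals, and $tk_s(1)\le k_s(t)\le tk_s'(0)$ for $t\le1$. Consequently,
$$\ell(\nu)\le C,\qquad|\ell(\nu)-1|\le C\nu/\sqrt s\qquad\text{for all }\nu\ge0.\tag{B.1}$$
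This proves the first assertion.

*Step 2: a lower bound.* Put $y=z\nu/4$, $n(\nu)=yF_b''(y)/F_b(y)$ and $\omega=J^{1/2}\iota/\sqrt j$. Differentiating $F_b(|a|^2/4)$ twice in $a$, and using $\operatorname{tr}\theta\theta'=1$, gives
$$\mathbb E[\theta\theta'\mathcal L_\rho(z)\mid J]=\ell(\nu)\big\{(1-n(\nu))I_s/s+n(\nu)\,\omega\omega'\big\}.$$
This matrix is positive semidefinite, so $0\le n\le1$. Explicitly,
$$n(\nu)=\frac{z\nu}{s(s+2)}\,\frac{F_{b+2}(y)}{F_b(y)} .$$
From $(b+2)_k\le(b)_k(1+2/b)^k$ and $(\log F_b)'\le1/b$ we get $e^{-2y/b^2}\le F_{b+2}(y)/F_b(y)\le1$. For each fixed $N$ and large $s$, it follows that
$$n(\nu)\le2\nu/s\ \text{ for all }\nu,\qquad n(\nu)\ge\nu/(2s)\ \text{ for }\nu\le N\sqrt s.\tag{B.2}$$

Given $W_1$, the mean of $\operatorname{tr}J$ is $j+(s-1)/2$. The conditional mean of $\omega'J\omega=|J\iota|^2/j$ is $j+(s-1)\kappa/j$, with $\kappa=\int_0^1(\int_r^1W_1)^2dr$. Conditioning first on $J$ and then on $W_1$ therefore yields
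$$\mathbb E[g\mathcal L_\rho(z)]\ge\mathbb E\Big[\ell(\nu)\Big\{n(\nu)\frac{(s-1)\kappa}j-\frac{n(\nu)}2+1-2j\Big\}\Big].\tag{B.3}$$

*Step 3: the case $\rho^2\ge N\sqrt s$.* Let $N\ge20t_0$ and $\tau=\rho^2/\sqrt s$. By Step 1, $k_s(\tau j)\ge k_s(\tau/20)$ for $j\le1/20$, and $k_s(\tau j)\le k_s(\tau/20)-N/20$ for $j>1/10$. Hence
$$\mathbb E[j\,\ell(\nu)]\le\Big(\frac1{10}+\frac{e^{-N/20}}{2\,\mathbb P(j\le1/20)}\Big)\bar\ell(\rho).$$
The law of $j$ does not depend on $s$, so we can fix $N$ such that the bracket is at most $1/8$. Since $0\le n\le1$, the right side of (B.3) is then at least $\mathbb E[\ell(\nu)(1/2-2j)]\ge\bar\ell(\rho)/4$.

*Step 4: the case $\rho^2\le N\sqrt s$.* On $\{j\le1\}$ we have $\nu\le N\sqrt s$, so $\ell(\nu)$ is bounded away from zero. By (B.2), the first term in (B.3) contributes at least a positive constant times $\rho^2\,\mathbb E[\kappa\mathbb 1\{j\le1\}]$. By (B.1) and (B.2), the second contributes $O(\rho^2/s)$. As $\mathbb E(1-2j)=0$, the remaining terms contribute
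$$\mathbb E[(\ell(\nu)-1)(1-2j)]=O(\rho^2/\sqrt s).$$
For large $s$, the right side of (B.3) is thus at least a positive constant times $\rho^2$. Since $\bar\ell\le C$, the second assertion follows. $\square$
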